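# Optimal LDA Topic Reconstruction from Two and Three Words

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many short documents are needed to reconstruct $K$ $p$-separable topics to error $\delta$ under symmetric LDA (Latent Dirichlet Allocation). For the Dirichlet parameter $\alpha=1/K$, and omitting one logarithmic factor, the known bound is $K^2/(p^2\delta^2)$. We show that the right answer for documents of two words is $K/(p^2\delta^2)$. A third word lowers it to
$$\frac{K}{p^2}+\frac{K}{p^{3/2}\delta^2},$$
and no larger fixed length lowers it further. The gain comes from a test that measures how far apart the topics using a word are. Our algorithm works for every $\alpha$, runs in linear time, and controls the Euclidean error. Its sample size is bounded independently of the vocabulary. For $\alpha=\Omega(1/K)$ and small failure probability, our lower bounds match it up to constant factors in all the parameters simultaneously.

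## 1 Introduction

In Latent Dirichlet Allocation (Blei *et al.*, 2003) there are $K$ hidden topics, each a distribution over a vocabulary of $m$ words. Every document draws its own topic proportions from a Dirichlet distribution, and then draws its words independently from the resulting mixture. We consider the symmetric model with a known parameter $\alpha$, and ask how large a corpus must be to reveal every topic to within error $\delta$.

Short documents do not determine arbitrary topics. The standard remedy, due to Arora *et al.* (2012), is *$p$-separability*: each topic has an *anchor word*, which has probability at least $p$ in that topic and zero in the others. Their algorithm handles general priors, with a sample size that grows like $p^{-6}$. Other anchor-based algorithms followed (Arora *et al.*, 2013; Ding *et al.*, 2015). For symmetric LDA, Almanza *et al.* (2018) obtained a much better bound by reducing the problem to *single topic allocation* (STA), where each document uses one uniformly random topic. Their main theorem achieves $\ell_\infty$ error $\delta$ from
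$$O\!\left(\frac{K^2\beta^2}{p^2\delta^2}\,\ln m\right),\qquad \beta:=1+K\alpha, \tag{1}$$
documents of two words. To our knowledge, this is the best published bound that assumes nothing about the topics besides $p$-separability.

Other lines of work use different assumptions. Spectral methods use three words per document, with guarantees that depend on the least singular value of the topic matrix (Anandkumar *et al.*, 2012). Bing *et al.* (2020) and Ke & Wang (2024) prove minimax $\ell_1$ rates for separable topics under further regularity conditions. Wang (2019), Do *et al.* (2025) and Nguyen & Ho (2026) give convergence rates without anchors, for a fixed number of topics. The last of these, for instance, uses documents of at least $2K$ words. These results do not determine the cost of rare anchors.

In this paper we determine that cost. Put
$$A=\frac{\beta(K+\beta)}{p^2},\qquad B=\frac{K\beta^4}{p},$$
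and define
$$N_2=\frac{K\beta^2}{p\,\delta^2}+\frac{A}{\delta^2},\qquad 
N_\ell=\frac{K\beta^2}{p\,\delta^2}+A+\frac{\min\{A,\sqrt{AB}\}}{\delta^2}\quad(\ell\ge3). \tag{2}$$
Let $\eta$ be the allowed failure probability, $M=\min\{m,K/p\}$ and $L=\ln(M/\eta)$.

Our first contribution is a linear-time algorithm that achieves $\ell_2$ error $\delta$, and hence $\ell_\infty$ error $\delta$, from $O(N_\ell L)$ documents of length $\ell$ (Theorem 5). With $\eta=1/m$, this improves on (1) by a factor $\Omega(K)$ for every choice of the parameters. When $K\alpha=\Theta(1)$ the comparison is as follows.

| | Words per document | Number of documents |
|---|---|---|
| Almanza *et al.* (2018) | 2 | $K^2p^{-2}\delta^{-2}\ln m$ |
| This paper | 2 | $Kp^{-2}\delta^{-2}L$ |
| This paper | 3 | $K(p^{-2}+p^{-3/2}\delta^{-2})L$ |

Our second contribution is a lower bound of $\Omega(N_\ell\ln(1/\eta))$ documents, even for $\ell_\infty$ error (Theorem 9). It holds for every fixed $\ell\geq 2$, provided $K\ge3(\ell+1)$ and $\alpha=\Omega(1/K)$. The two bounds agree up to constants when $\eta\le1/M$, and up to a factor $O(\ln M)$ otherwise. In particular, the exponent $3/2$ is exact, and three words are provably more useful than two. We do not claim optimality when $\alpha\ll1/K$ or when $\ell$ grows.

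It is useful to see where the exponent comes from. Almanza *et al.* accept a word as an anchor if it is repeated within documents often enough, and they read a topic off the words that accompany it. Suppose that an accepted word owes a fraction $\epsilon$ of its occurrences to other topics, lying at distance $\sigma$ from its main one. The estimate then has bias at most about $\epsilon\sigma$. The repetition test measures $\epsilon$. It needs the rare word to occur twice in a document, so its cost scales as $p^{-2}$.

We add a test that measures the variance $\epsilon\sigma^2$ of the topics behind the word. This test needs the rare word only once, followed by two arbitrary words, so its cost scales as $p^{-1}$. The squared bias is at most about the product of the two measured quantities. The cost of controlling it is therefore the geometric mean of the two costs.

After the preliminaries in § 2, we express the two tests through LDA probabilities in § 3. The algorithm is in § 4, together with an extension to long documents, and the lower bounds are in § 5. All proofs are in Appendix A.

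## 2 Preliminaries

Let $\mathcal V$ be the vocabulary and $\mathcal T=\{T_1,\dots,T_K\}$, $K\ge2$, a $p$-separable set of topics. We write $a=K\alpha$, so that $\beta=1+a$. The distributions that LDA and STA induce on $\mathcal V^\ell$ are
$$\mathcal D(d)=\mathbb E_{\theta\sim\mathrm{Dir}(\alpha,\dots,\alpha)}\prod_{i=1}^\ell\sum_k\theta_kT_k(d_i),\qquad 
\mathcal S(d)=\frac1K\sum_k\prod_{i=1}^\ell T_k(d_i).$$
We add the length as a subscript when needed, and write $\mu=\mathcal D_1=\mathcal S_1$. For $U\subseteq[\ell]$, the document $d_U$ is the restriction of $d$ to the positions in $U$.

An output has *error at most $\delta$* if it consists of $K$ vectors that can be matched bijectively with the topics, each within distance $\delta$ of its match. Algorithms know $K,\alpha,p$ and $\eta$. The norm $\|\cdot\|$ is Euclidean. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ for $x=\Theta(y)$. Constants are absolute, except in § 5 and its proofs. Running times assume unit-cost arithmetic and hashing.

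## 3 From LDA to Single-Topic Statistics

We start from the relation between the two models. It follows from the Pólya urn (Blackwell & MacQueen, 1973), and is a form of the reduction of Chierichetti *et al.* (2018); see also Do *et al.* (2025).

**Lemma 1** (Known reduction). *For $d\in\mathcal V^\ell$, with $\Pi$ ranging over the partitions of $[\ell]$,*
$$\mathcal D(d)=\sum_\Pi\frac{a^{|\Pi|}\prod_{U\in\Pi}(|U|-1)!}{a(a+1)\cdots(a+\ell-1)}\ \prod_{U\in\Pi}\mathcal S(d_U). \tag{3}$$

For a word $w$ with $\mu(w)>0$, let $\pi_w(k)=T_k(w)/(K\mu(w))$ be the posterior probability that an occurrence of $w$ came from topic $k$. Define
$$g(w,w')=\langle\pi_w,\pi_{w'}\rangle,\qquad q_w=\sum_k\pi_w(k)T_k,\qquad v_w=\sum_k\pi_w(k)\|T_k-q_w\|^2.$$
An anchor of topic $k$ has $g(w,w)=1$, $q_w=T_k$ and $v_w=0$. The first two quantities underlie the algorithm of Almanza *et al.* The variance $v_w$ is the one we add.

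The next lemma shows that all three are observable. For an LDA document $X_1X_2X_3$, let $P_w$ be the law of $X_2$ given $X_1=w$, and let
$$\chi_w=\Pr[X_2=X_3\mid X_1=w],\qquad \chi=\Pr[X_2=X_3].$$
The formula for $v_w$ comes from a partial trace of the corrected third moment of Anandkumar *et al.* (2012).

**Lemma 2.** *For words $w,w'$ of positive probability,*
$$g(w,w')=\frac{\beta\,\mathcal D(ww')}{K\mu(w)\mu(w')}-\alpha,\qquad q_w=\beta P_w-a\mu,$$
$$v_w=\frac{\beta(\beta+1)}2\chi_w-\frac{a\beta}2\chi-a\langle q_w,\mu\rangle-\|q_w\|^2.$$

Given $n$ independent documents, let $\tilde\mu,\tilde{\mathcal D}_2,\tilde P_w,\tilde\chi_w,\tilde\chi$ be the corresponding empirical frequencies, computed from prefixes of length one, two or three. Define $\tilde g,\tilde q_w,\tilde v_w$ by substituting them in Lemma 2, and let
$$W=\{w:\tilde\mu(w)\ge p/(2K)\}.$$
The following theorem gives the accuracy of these estimates. For bounded $\beta$, the error of $\tilde v_w$ is smaller than that of $\tilde g$ by a factor of order $\sqrt p$.

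**Theorem 3** (Accuracy of the statistics). *There are constants $C_0,C_1$ with the following property. Let $\eta\le1/2$ and $n\ge C_0AL$, and put*
$$\xi=\sqrt{\frac{KL}{pn}},\qquad \epsilon=C_1\sqrt{\frac{AL}n},\qquad \nu=C_1\sqrt{\frac{BL}n}.$$
*With probability at least $1-\eta$, the set $W$ contains every anchor word, and for all $w,w'\in W$:*

*(a) $|\tilde g(w,w')-g(w,w')|\le\epsilon$;*

*(b) $\|\tilde q_w-q_w\|\le C_1\beta\xi$;*

*(c) if the documents have at least three words, $|\tilde v_w-v_w|\le\nu$.*

## 4 An Algorithm for Topic Reconstruction

A word need not be very close to an anchor for $q_w$ to be very close to a topic. The next lemma shows that a small variance compensates for impurity.

**Lemma 4.** *If $\pi_w(k)=1-\gamma>0$, then*
$$\|q_w-T_k\|\le\min\left\{\sqrt2\,\gamma,\ \sqrt{\frac{\gamma\,v_w}{1-\gamma}}\right\}.$$

Together with Theorem 3, this gives our main result.

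**Theorem 5** (Main Result). *There is a constant $C$ with the following property. Let $\mathcal T$ be any $p$-separable set of $K$ topics, and let $\alpha>0$, $\delta\in(0,1)$, $\eta\in(0,1/2]$ and $\ell\in\{2,3\}$. Given*
$$n\ge C\,N_\ell\,\ln\frac{\min\{m,K/p\}}{\eta}$$
*independent samples from $\mathcal D_\ell$, with probability at least $1-\eta$ Algorithm 1 returns $K$ probability vectors with $\ell_2$ error at most $\delta$. Its expected running time is $O(n)$.*

---

**Algorithm 1** Reconstruction of $p$-separable topics.

**Require:** $K,\alpha,p,\eta$, and $n$ documents of length $\ell\in\{2,3\}$.

1. Compute $W$ and the thresholds $\epsilon,\nu$ of Theorem 3.
2. Let $Q=\{w\in W:\tilde g(w,w)\ge1-\epsilon\}$.
3. If $\ell=3$, remove from $Q$ every word with $\tilde v_w>\nu$.
4. Form an undirected graph on $Q$ by joining $w$ and $w'$ whenever $\tilde g(w,w')\ge1/2$.
5. From each connected component choose a word $w$, and return the Euclidean projection of $\tilde q_w$ onto the probability simplex, as a list of its nonzero entries.

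---

### 4.1 Longer documents

An anchor has more chances to occur in a long document. With suitable estimators, this has the same effect as increasing $p$.

**Theorem 6.** *Let $\ell\ge3$ be arbitrary, and let $\bar N$ be $N_3$ with $p$ replaced by $\bar p=\min\{1,\ell p\}$. Then $O(\bar NL)$ documents of length $\ell$ suffice to achieve $\ell_2$ error $\delta$ with probability $1-\eta$, in time polynomial in the size of the corpus.*

## 5 Matching Lower Bounds

In this section we fix $\ell\ge2$ and $a_0>0$, and allow constants to depend on them. We put $r=\ell+1$ and assume
$$K\ge3r,\qquad m\ge2K,\qquad K\alpha\ge a_0,\qquad p\le\frac18,\qquad \delta\le\frac1{256r^2}. \tag{4}$$

We look for two sets of topics $\mathcal T,\mathcal T'$ that are far apart but generate almost the same documents. Primes denote quantities belonging to $\mathcal T'$. We measure closeness by the squared Hellinger distance
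$$H^2=\sum_{d\in\mathcal V^\ell}\left(\sqrt{\mathcal D(d)}-\sqrt{\mathcal D'(d)}\right)^2.$$
The next lemma bounds it by single-topic probabilities. It says that LDA damps a discrepancy on $s$ words by a factor $\beta^{1-s}$.

**Lemma 7** (Hellinger reduction). *Suppose $K\alpha\ge a_0$ and $\mu=\mu'$. For $d\in\mathcal V^s$, let $\Delta(d)=\mathcal S'(d)-\mathcal S(d)$ and*
$$b(d)=\max_{\emptyset\ne U\subseteq[s]}\ \beta^{1-|U|}\,(\mathcal S+\mathcal S')(d_U)\prod_{i\notin U}\mu(d_i).$$
*Then, with the convention $0/0=0$,*
$$H^2\lesssim\sum_{s=2}^\ell\ \sum_{d\in\mathcal V^s}\beta^{2-2s}\,\frac{\Delta(d)^2}{b(d)}. \tag{5}$$

Call two $p$-separable sets of $K$ topics a *conflicting pair* if no output has $\ell_\infty$ error at most $\delta$ for both. We build one pair for each term of $N_3$. In the first, the anchors are known and the topics move slightly. In the second, it is unclear which anchors share a topic. In the third, anchors and near-anchors exchange roles.

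**Lemma 8.** *Under (4), there are conflicting pairs with:*

*(a) $H^2\lesssim p\delta^2/(K\beta^2)$;*

*(b) $H^2\lesssim1/A$;*

*(c) for any given $\sigma\in[16r^2\delta,\,1/16]$,*
$$H^2\lesssim\frac{\delta^2}{\sigma^2}\left(\frac1A+\mathbf 1_{\ell\ge3}\,\frac{\sigma^4}B\right).$$

*In each pair, some word has probability at least $1/4$ in all the topics.*

The two terms in (c) balance at $\sigma\asymp(B/A)^{1/4}$. Thus, for bounded $\beta$, the hard instances for trigrams have their topics spread over a distance of order $p^{1/4}$.

**Theorem 9** (Optimality). *Assume (4) and let $\eta\le1/8$. Suppose that an algorithm uses $n$ documents of length $\ell$ and, for every $p$-separable set of $K$ topics, has $\ell_\infty$ error at most $\delta$ with probability at least $1-\eta$. Then*
$$n\ge c\,N_\ell\ln(1/\eta),$$
*where $c>0$ depends only on $\ell$ and $a_0$.*

## A Missing Proofs

### A.1 Proof of Lemma 1

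Suppose $n_k$ of the first $i$ words came from topic $k$. The next word comes from topic $k$ with probability $(\alpha+n_k)/(a+i)$. Equivalently, with probability $a/(a+i)$ it opens a new block with an independent uniform topic, and otherwise it joins the block of a uniformly chosen earlier word. The resulting partition equals $\Pi$ with probability given by the coefficient in (3). Given $\Pi$, the blocks are independent STA documents. ∎

### A.2 Proof of Lemma 2

For lengths two and three, (3) reads
$$\beta\,\mathcal D(wy)=\mathcal S(wy)+a\mu(w)\mu(y),$$
$$\beta(\beta+1)\mathcal D(wyz)=2\mathcal S(wyz)+a\mathcal S(wy)\mu(z)+a\mathcal S(wz)\mu(y)+a\beta\mu(w)\mathcal D(yz).$$
Since $\mathcal S(wy)=K\mu(w)\mu(y)g(w,y)=\mu(w)q_w(y)$, the first line gives the formulas for $g$ and $q_w$. In the second line, set $z=y$, sum over $y$ and divide by $\mu(w)$:
$$\beta(\beta+1)\chi_w=2\sum_k\pi_w(k)\|T_k\|^2+2a\langle q_w,\mu\rangle+a\beta\chi.$$
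Finally, $\sum_k\pi_w(k)\|T_k\|^2=v_w+\|q_w\|^2$. ∎

### A.3 Proof of Theorem 3

We use $O(M^2)$ concentration bounds, each with failure probability at most $e^{-C'L}$. For a large enough constant $C'$, they all hold with probability at least $1-\eta$.

Since $1+\alpha\le\beta$ and $K(1+\alpha)\le K+\beta$,
$$(1+\alpha)\xi\le\sqrt{AL/n}\le C_0^{-1/2}. \tag{6}$$

*The set $W$.* Let $W^*=\{w:\mu(w)\ge p/(8K)\}$, so that $|W^*|\le8M$. By the Chernoff bound,
$$\tilde\mu(w)=(1\pm O(\xi))\,\mu(w)\qquad\text{for all }w\in W^*. \tag{7}$$
An anchor has $\mu(w)\ge p/K$, so it belongs to $W$ when $C_0$ is large.

Pack the words outside $W^*$ greedily into bins of $\mu$-mass at most $p/(4K)$, all but one having mass at least $p/(8K)$. There are at most $9M$ bins. A given bin has empirical mass at least $p/(2K)$ with probability at most $e^{-np/(12K)}\le e^{-C_0L/12}$. Hence we may assume $W\subseteq W^*$.

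*Part (a).* For $w,w'\in W^*$, let $\kappa=\beta/(K\mu(w)\mu(w'))$. Then $(1+\alpha)\kappa\le64A$, and $\kappa\mathcal D(ww')=g(w,w')+\alpha\le1+\alpha$. Bernstein's inequality gives
$$\kappa\,|\tilde{\mathcal D}(ww')-\mathcal D(ww')|\lesssim\sqrt{\frac{(1+\alpha)\kappa L}n}+\frac{\kappa L}n\lesssim\sqrt{\frac{AL}n}.$$
By (7), $\tilde g(w,w')+\alpha=(1\pm O(\xi))\,\kappa\tilde{\mathcal D}(ww')$. This introduces a further error $O((1+\alpha)\xi)$, which is $O(\sqrt{AL/n})$ by (6).

*Part (b).* The empirical distribution of $t$ independent words has expected squared Euclidean error at most $1/t$. Changing one word moves it by at most $\sqrt2/t$. By McDiarmid's inequality, its error is $O(\sqrt{L/t})$ with the required probability.

Condition on the first words of all the documents. Each $w\in W$ starts at least $np/(2K)$ documents, whose continuations are independent and identically distributed. Therefore $\|\tilde P_w-P_w\|\lesssim\xi$. The same inequality, without conditioning, gives $\|\tilde\mu-\mu\|\lesssim\xi$. Hence $\|\tilde q_w-q_w\|\lesssim\beta\xi$.

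*Part (c).* In the same way, Hoeffding's inequality gives $|\tilde\chi_w-\chi_w|\lesssim\xi$ and $|\tilde\chi-\chi|\lesssim\xi$. Probability vectors have norm at most one, so
$$a\,|\langle\tilde q_w,\tilde\mu\rangle-\langle q_w,\mu\rangle|\lesssim\beta^2\xi,\qquad 
\big|\|\tilde q_w\|^2-\|q_w\|^2\big|\lesssim\beta\xi+\beta^2\xi^2.$$
Thus $|\tilde v_w-v_w|\lesssim\beta^2\xi=\sqrt{BL/n}$. ∎

### A.4 Proof of Lemma 4

Let $x=\|q_w-T_k\|$. We have $q_w-T_k=\sum_{j\ne k}\pi_w(j)(T_j-T_k)$ and $\|T_j-T_k\|\le\sqrt2$, which gives the first bound.

For the second, note that $(1-\gamma)(q_w-T_k)=\sum_{j\ne k}\pi_w(j)(T_j-q_w)$. By the Cauchy–Schwarz inequality,
$$(1-\gamma)^2x^2\le\gamma\sum_{j\ne k}\pi_w(j)\|T_j-q_w\|^2=\gamma\big(v_w-(1-\gamma)x^2\big).$$
Rearranging gives $(1-\gamma)x^2\le\gamma v_w$. ∎

### A.5 Proof of Theorem 5

Since $N_\ell\ge A$, for large $C$ we have $n\ge C_0AL$ and $\epsilon\le1/20$. Assume the conclusions of Theorem 3.

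*Steps 2 and 3.* Every anchor passes both tests. Conversely, each $w\in Q$ satisfies
$$\max_k\pi_w(k)\ge\|\pi_w\|^2=g(w,w)\ge1-2\epsilon.$$
So $w$ has a unique dominant topic $k(w)$. If $\ell=3$, it also satisfies $v_w\le2\nu$.

*Step 4.* If $k(w)=k(w')$, then $\tilde g(w,w')\ge(1-2\epsilon)^2-\epsilon\ge3/4$. Otherwise,
$$g(w,w')\le\pi_{w'}(k(w))+\big(1-\pi_w(k(w))\big)\le4\epsilon,$$
so $\tilde g(w,w')\le1/4$. The graph is therefore a disjoint union of $K$ nonempty cliques, one for each topic.

*Step 5.* By Lemma 4, the distance $\|q_w-T_{k(w)}\|$ is at most $3\epsilon$. If $\ell=3$, it is also at most $3\sqrt{\epsilon\nu}$. Adding the error in Theorem 3(b),
$$\|\tilde q_w-T_{k(w)}\|^2\lesssim\frac Ln\cdot
\begin{cases}K\beta^2/p+A&\text{if }\ell=2,\\ K\beta^2/p+\min\{A,\sqrt{AB}\}&\text{if }\ell=3.\end{cases}$$
For large $C$ the distance is at most $\delta$. Projection onto the simplex does not increase it.

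*Running time.* All the counts are obtained by hashing in one pass. Suppose $w$ starts $n_w$ documents. Then $\tilde P_w$ has at most $n_w$ nonzero entries. Once $\|\tilde\mu\|^2$ and $\tilde\chi$ are known, $\tilde v_w$ is computed from $\tilde\chi_w$, $\|\tilde P_w\|^2$ and $\langle\tilde P_w,\tilde\mu\rangle$ in time $O(n_w)$.

A pair that starts no document has $\tilde g=-\alpha$, so Step 4 examines at most $n$ pairs.

The projection in Step 5 has entries $\max\{\tilde q_w(y)-\tau,0\}$, where $\tau$ makes them sum to one. The entries of $\tilde q_w$ already sum to one, so $\tau\ge0$. Only the positive entries of $\tilde q_w$ matter, and they lie in the support of $\tilde P_w$. Randomized selection finds $\tau$ in expected time linear in their number (Duchi *et al.*, 2008). Since $\sum_wn_w=n$, the total time is $O(n)$. ∎

### A.6 Proof of Theorem 6

We use the median-of-means estimator (see Hsu & Sabato, 2016). Let $X$ be a random vector with $\mathbb E\|X\|^2\le V$, and split $n$ independent copies into $\Theta(L)$ equal batches. Return the batch mean whose median distance to the batch means is smallest; for scalars, return the median batch mean. With probability $1-e^{-C'L}$, the error is $O(\sqrt{VL/n})$. The estimator commutes with positive scaling.

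Let $\bar A,\bar B,\bar\xi$ be $A,B,\xi$ with $\bar p$ in place of $p$, keeping $L$ unchanged. It suffices to prove Theorem 3 with these values, since the error analysis in A.5 then applies as written. Keep $W^*$, the bins and $\kappa$ as in A.3.

Let $h=\lfloor\ell/3\rfloor\ge\ell/5$, and take three disjoint segments of length $h$ in each document. Let $f_w$ and $f'_w$ be the relative frequencies of $w$ in the first and second segments. Let $Y$ and $Y'$ be the first words of the second and third segments.

Given $\theta$, the words are independent with law $F=\sum_k\theta_kT_k\le K\mu$. For $w\in W^*$ we have $1/h\le40K\mu(w)/(\ell p)$, and so
$$\mathbb E[f_w^2\mid\theta]\le F(w)\big(F(w)+1/h\big)\lesssim F(w)\,K\mu(w)/\bar p.$$
Writing $e_Y$ for the indicator vector of $Y$, we obtain the following bounds for $w,w'\in W^*$.

- The variables $f_w/\mu(w)$, $f_we_Y/\mu(w)$ and $f_w\mathbf 1_{Y=Y'}/\mu(w)$ have means $1$, $P_w$ and $\chi_w$. Their second moments are $O(K/\bar p)$.
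- The variable $\kappa f_wf'_{w'}$ has mean $g(w,w')+\alpha$. Its second moment is at most a constant times $\kappa^2\mathcal D(ww')K^2\mu(w)\mu(w')/\bar p^2\le\bar A$.

Likewise, the frequency of a bin in the first segment has second moment at most
$$\frac p{4K}\left(\frac p4+\frac1h\right)\lesssim\left(\frac pK\right)^2\frac K{\bar p}.$$

Estimate the means of $f_w$, $f_we_Y$, $f_w\mathbf 1_{Y=Y'}$ and $f_wf'_{w'}$ by median-of-means, always with the same batches. Use the first estimate to define $W$, with the same threshold $p/(2K)$, and in every division by $\mu(w)$. Estimate $\chi$, and the vector $\mu$ in the formulas for $q_w$ and $v_w$, as before.

The estimate for a word outside $W^*$ is at most the estimate for its bin. The latter is at most $(1/4+O(\bar\xi))p/K$, so $W\subseteq W^*$. The moment bounds give (7) with $\bar\xi$, errors $O(\bar\xi)$ for $P_w$ and $\chi_w$, and error $O(\sqrt{\bar AL/n})$ for $\kappa\mathcal D(ww')$. These are the estimates from which A.3 derives its conclusions, and (6) holds for the barred values too. ∎

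### A.7 Proof of Lemma 7

Discard the words with $\mu(w)=0$. For $t\in[0,1]$, put $\mathcal S^t=(1-t)\mathcal S+t\mathcal S'$, and define $\mathcal D^t$ by substituting $\mathcal S^t$ in (3). For $d\in\mathcal V^s$ with $s\le\ell$, let
$$Z(d)=\sum_{\Pi}\ \prod_{U\in\Pi}\beta^{1-|U|}\mathcal S^t(d_U),$$
where $\Pi$ ranges over the partitions of $[s]$. Set $Z=1$ on the empty document.

Since $a\ge a_0$, the coefficient of $\Pi$ in (3) is $\Theta(\beta^{|\Pi|-\ell})$. Hence, for $d\in\mathcal V^\ell$,
$$\mathcal D^t(d)\asymp Z(d),\qquad 
|\partial_t\mathcal D^t(d)|\lesssim\sum_{\emptyset\ne U\subseteq[\ell]}\beta^{1-|U|}\,|\Delta(d_U)|\,Z(d_{U^c}).$$
We need three properties of $Z$.

1. $Z(d)\ge Z(d_U)Z(d_{U^c})$, by keeping only the partitions with no block meeting both $U$ and $U^c$.
2. $\sum_{d\in\mathcal V^s}Z(d)\lesssim1$, because each partition contributes at most one.
3. $Z(d)\ge\min\{t,1-t\}\,b(d)$, by keeping only the partition into the maximizing set $U$ and singletons.

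The Cauchy–Schwarz inequality and these properties give, for $0<t<1$,
$$I(t):=\sum_{d\in\mathcal V^\ell}\frac{(\partial_t\mathcal D^t(d))^2}{\mathcal D^t(d)}
\lesssim\sum_{U\neq\emptyset}\sum_{d\in\mathcal V^\ell}\beta^{2-2|U|}\frac{\Delta(d_U)^2}{Z(d_U)}Z(d_{U^c})
\lesssim\frac{J}{\min\{t,1-t\}}.$$
Here $J$ is the right side of (5); singletons $U$ contribute nothing because $\mu=\mu'$. Finally,
$$H\le\int_0^1\big\|\partial_t\sqrt{\mathcal D^t}\big\|\,dt=\frac12\int_0^1\sqrt{I(t)}\,dt\lesssim\sqrt J.\qquad∎$$

### A.8 Proof of Lemma 8

Matching moments is a standard way to prove lower bounds for mixtures (Rabani *et al.*, 2014; Heinrich & Kahn, 2018). Here we must also control the documents that contain anchors.

**Matching moments.** For $\gamma\in(0,1]$ and $k\in[r]$, put
$$x_k=\cos\frac{2\pi k+1}r,\qquad x'_k=\cos\frac{2\pi k+1+\gamma}r.$$
These points have the following properties.

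(P1) $\sum_kf(x_k)=\sum_kf(x'_k)$ for every polynomial $f$ of degree at most $\ell$, and $\sum_kx_k=\sum_kx'_k=0$.

(P2) $|x_k-x'_k|\le\gamma$.

(P3) $x_r$ exceeds zero, every other $x_k$, and every $x'_k$ by at least $\gamma/(2r^2)$.

For (P1), $f(\cos t)$ is a trigonometric polynomial of degree less than $r$, so its average over $r$ equally spaced angles is its constant term. (P2) is immediate. For (P3), all the competing values are at most $\cos((1+\gamma)/r)$, and
$$\cos\frac1r-\cos\frac{1+\gamma}r\ge\frac\gamma r\sin\frac1r\ge\frac\gamma{2r^2}.$$

**Common structure.** Each construction has two *heavy* words, $+$ and $-$. The other words in use are called *light*. There are at most $K+r+3\le m$ words in use. All the topics of a pair give the same total mass $\lambda\le2p$ to the light words. Each topic has a *position* $z\in[-1/8,1/8]$, and gives the heavy words probabilities
$$T(\pm)=(1-\lambda)/2\pm z\ \ge\ 1/4.$$
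Every light word will have $\mu(w)\asymp p/K$.

If one output has error at most $\delta$ for both sets, their positions can be matched to within $2\delta$. So the pair is conflicting whenever, for some $i$, the $i$-th largest positions differ by more than $2\delta$.

Consider a document $d$ of length $s\le\ell$ with $j$ light words, counted with multiplicity. Let $f_d(z)$ be the product of the probabilities of its heavy words at position $z$. This is a polynomial of degree $s-j$. On $[-1/8,1/8]$ it satisfies $f_d\asymp1$, and its first two derivatives are $O(1)$.

In each construction we will find that $\Delta$ vanishes on single words, so Lemma 7 applies. We call the term of $d$ in (5) its *cost*. The following estimate is used twice:
$$\text{if } j\ge2,\quad(\mathcal S+\mathcal S')(d)\lesssim\frac{p^j}K\quad\text{and}\quad|\Delta(d)|\lesssim\zeta\,(\mathcal S+\mathcal S')(d),\quad\text{then } d\text{ costs }O\!\left(\frac{\zeta^2}A\right). \tag{8}$$
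To see this, take $U=[s]$ and then a singleton $U$ in the definition of $b$. This gives $b(d)\ge\beta^{1-s}(\mathcal S+\mathcal S')(d)$ and $b(d)\gtrsim(p/K)^j$. As $s\ge j$, the cost is at most a constant times
$$\zeta^2p^j\min\{\beta^{1-j}/K,\ \beta^{2-2j}K^{j-2}\}.$$
The first entry is at most $1/(K\beta)$. When $\beta\ge K$, the second is at most $\beta^{-2}$. This proves (8).

**Pair (a).** Take $\gamma=64r^2\delta$ and $\lambda=p$. Each topic has one light word, an anchor of probability $p$. Topic $k\le r$ has position $x_k/8$ in $\mathcal T$ and $x'_k/8$ in $\mathcal T'$. All the other topics have position zero. By (P3), the largest positions differ by at least $4\delta$.

If $j=0$, then $\Delta(d)=0$ by (P1). If $j\ge1$, then $\Delta(d)=0$ unless $s\ge j+1$ and all the light words of $d$ are copies of the anchor of one topic $k\le r$. There are $O(1)$ such documents.

For each of them, (P2) gives $|\Delta(d)|\lesssim\delta p^j/K$. Taking $U$ to be the set of light positions gives $b(d)\gtrsim\beta^{1-j}p^j/K$. Its cost is therefore at most a constant times
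$$\beta^{-2j}\cdot\frac{\delta^2p^j\beta^{j-1}}K\le\frac{p\delta^2}{K\beta^2}.$$

**Pair (b).** Take $\gamma=1$ and $\lambda=2p$. Create $2r$ *sites*, at the positions $x_k/8$ and $x'_k/8$. Each site has two light words of its own, and there is one further light word $\star$. A site is used in one of two ways.

- A *single* site carries one topic, which gives probability $p$ to each of the site's two words.
- A *double* site carries two topics. Each gives probability $p$ to a different one of the site's words, and probability $p$ to $\star$.

In $\mathcal T$ the sites $x_k/8$ are double and the sites $x'_k/8$ are single. In $\mathcal T'$ it is the reverse. The other $K-3r$ topics have position zero and an anchor of probability $2p$, and are the same in both sets. Both sets are $p$-separable. By (P3), their second largest positions differ by at least $1/(16r^2)>2\delta$.

If $j=0$, then $\Delta(d)=0$ by (P1). Also, $\Delta(d)=0$ if $d$ contains an anchor of one of the other $K-3r$ topics.

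If the only light word of $d$ belongs to a site at $z$, then $\mathcal S(d)=\mathcal S'(d)=(p/K)f_d(z)$. If it is $\star$, then (P1) gives
$$\mathcal S(d)=\frac{2p}K\sum_kf_d(x_k/8)=\frac{2p}K\sum_kf_d(x'_k/8)=\mathcal S'(d).$$
There remain $O(1)$ documents. They have $j\ge2$ and $(\mathcal S+\mathcal S')(d)\le6rp^j/K$. By (8) with $\zeta=1$, we get $H^2\lesssim1/A$.

**Pair (c).** Take $\gamma=8r^2\delta/\sigma\le1/2$ and $\lambda=(2-\gamma)p$. Topic $k\le r$ has position $z_k=\sigma x_k$ in $\mathcal T$ and $z'_k=\sigma x'_k$ in $\mathcal T'$.

Let $R=\lfloor(K-r)/2\rfloor$, so that $2R\ge\max\{r,K/2\}$. Both sets have $R$ topics at position $2\sigma$ and $R$ at position $-2\sigma$, which we call the *background*. If one topic is left over, it has position zero. By (P3), the $(R+1)$-st largest positions differ by at least $4\delta$.

For each $k\le r$ there are two *special* light words, $u_k$ and $u'_k$. Put
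$$y_k=z_k+(z'_k-z_k)/\gamma.$$
By (P2) and (P1), $|y_k|\le2\sigma$ and $\sum_ky_k=0$. In $\mathcal T$, the nonzero probabilities of the special words are as follows.

- The word $u_k$ has probability $p$ in topic $k$, and is its anchor.
- The word $u'_k$ has probability $(1-\gamma)p$ in topic $k$. In each background topic at $\pm2\sigma$, it has probability $\frac{\gamma p}{2R}\big(1\pm\frac{y_k}{2\sigma}\big)$.

Define $\mathcal T'$ in the same way, exchanging $u_k$ with $u'_k$ and $z_k$ with $z'_k$.

In both sets, each background topic gives total mass $r\gamma p/(2R)\le\gamma p$ to the special words. Give every topic $k>r$ one *private* word, which brings its light mass to $\lambda$. This word has the same probability in both sets, and that probability is at least $(2-2\gamma)p\ge p$. So both sets are $p$-separable.

If $d$ contains no special word, then $\Delta(d)=0$, using (P1) when $j=0$. Four cases remain.

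*Case 1: $j=1$.* Let $w$ be the special word of $d$. In either set, the STA probability of $d$ is $(p/K)\,\mathbb Ef_d(X)$, where $X$ is the position of a topic drawn from $\pi_w$ in that set. By symmetry, assume $w=u'_k$.

Under $\mathcal T'$, the variable $X$ is the constant $z'_k$. Under $\mathcal T$, its mean is $(1-\gamma)z_k+\gamma y_k=z'_k$, and its variance is at most $\mathbb E(X-z_k)^2\le9\gamma\sigma^2$.

If $s\le2$, then $f_d$ is affine and $\Delta(d)=0$. If $s\ge3$, Taylor's theorem gives $|\Delta(d)|\lesssim\gamma\sigma^2p/K$. There are $O(1)$ such documents, and $b(d)\gtrsim p/K$. Their total cost is at most a constant times
$$\mathbf 1_{\ell\ge3}\,\frac{\gamma^2\sigma^4p}{K\beta^4}=\mathbf 1_{\ell\ge3}\,\frac{\gamma^2\sigma^4}B.$$

*Case 2: $j\ge2$, and all the light words lie in $\{u_k,u'_k\}$ for one $k$.* Topic $k$ contributes $\Theta(p^j/K)$ to each of $\mathcal S(d)$ and $\mathcal S'(d)$, and the two contributions differ by $O(\gamma p^j/K)$. The background contributes $O((\gamma p/K)^j)$. Thus (8) applies with $\zeta=\gamma$, and these $O(1)$ documents cost $O(\gamma^2/A)$.

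*Case 3: all the light words are special, with at least two different indices.* Only the background contributes, so $|\Delta(d)|\lesssim(\gamma p/K)^j$. Also $b(d)\gtrsim(p/K)^j$. These $O(1)$ documents cost $O(\gamma^2p^2/(K^2\beta^2))$.

*Case 4: $d$ has $i\ge1$ special words and $j-i\ge1$ private words.* Here $\Delta(d)=0$ unless all the private words belong to one background topic. This leaves $O(K)$ documents. Taking $U$ to be the positions of the private words,
$$|\Delta(d)|\lesssim\frac{p^{j-i}}K\Big(\frac{\gamma p}K\Big)^i,\qquad 
b(d)\gtrsim\beta^{1-j+i}\,\frac{p^{j-i}}K\Big(\frac pK\Big)^i.$$
Each document costs $O(\gamma^2p^jK^{-1-i}\beta^{1-j-i})$, which is $O(\gamma^2p^2/(K^2\beta^2))$. Their total cost is $O(\gamma^2p^2/(K\beta^2))$.

Since $A\le2K\beta^2/p^2$, Cases 3 and 4 also cost $O(\gamma^2/A)$. Adding the four cases and using $\gamma\asymp\delta/\sigma$ proves (c). ∎

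### A.9 Proof of Theorem 9

Take a pair from Lemma 8, and let $\mathbb P,\mathbb P'$ be the two laws of the corpus. The algorithm distinguishes them with error probability at most $\eta$ under each. Hence $\sum\min\{\mathbb P,\mathbb P'\}\le2\eta$, where the sum is over all corpora. By the Cauchy–Schwarz inequality,
$$(1-H^2/2)^{2n}=\Big(\sum\sqrt{\mathbb P\,\mathbb P'}\Big)^2\le2\sum\min\{\mathbb P,\mathbb P'\}\le4\eta.$$
The document consisting of $\ell$ copies of $+$ has probability at least $4^{-\ell}$ under both models. So $1-H^2/2\ge4^{-\ell}$, and $-\ln(1-H^2/2)\lesssim H^2$. As $\eta\le1/8$, it follows that
$$n\gtrsim\frac{\ln(1/\eta)}{H^2}.$$
Pairs (a) and (b) now give
$$n\gtrsim\frac{K\beta^2}{p\delta^2}\ln\frac1\eta\qquad\text{and}\qquad n\gtrsim A\ln\frac1\eta. \tag{9}$$

Set $\sigma=1/16$ if $\ell=2$, and $\sigma=\frac1{16}\min\{1,(B/A)^{1/4}\}$ if $\ell\ge3$. We claim that
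$$n\gtrsim\frac{A\sigma^2}{\delta^2}\ln\frac1\eta. \tag{10}$$
If $\sigma\ge16r^2\delta$, then pair (c) has $H^2\lesssim\delta^2/(A\sigma^2)$, which gives (10). Otherwise $\sigma/\delta\lesssim1$, and (10) follows from the second bound in (9).

Finally, $A\sigma^2\asymp A$ when $\ell=2$, and $A\sigma^2\asymp\min\{A,\sqrt{AB}\}$ when $\ell\ge3$. Together, (9) and (10) cover every term of $N_\ell$ in (2). ∎
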